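# A Chernoff Bound for Multiple Means at the Cost of $\log_2 N$ Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** *This paper determines the cost of estimating $k$ rarely updated means when $k$ is replaced by $N$, the number of estimators that the sample tells apart. No factor depending on $N$ makes Chernoff's bound valid in this regime. We prove that the cost is additive instead. After $\log_2 N$ is subtracted from every sum, the Chernoff bound of a single estimator holds for all $k$ estimators at once, provided that the remaining deviation at least doubles the odds. For estimators that are never updated, we remove this condition and obtain an $\epsilon$-net theorem with the optimal exponent. The bounds need no second sample and are attained up to a polynomial factor, and the threshold of two cannot be lowered.*

## 1. Introduction

Sampling algorithms often estimate $k$ means from the same $n$ observations, each of which updates only a few estimators. [Ribeiro and Vignatti] replace $k$ in the union bound by $K_a$, the number of updates in a double sample, and obtain a common error of order $\sqrt{\ln(K_a/\delta)/n}$. Their argument uses $K_a$ only to bound the number $N$ of distinct sequences of values that the estimators receive.

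When updates are sparse, however, most estimators are updated a few times or never, and their errors are on a much smaller scale. For one such estimator, the appropriate tool is Chernoff's bound in its relative entropy form [Hoeffding 1963]. We ask what it costs to apply this bound to all the estimators when only the observed $N$ is known. The cost cannot be a factor depending on $N$: estimators with arbitrarily small means can collect $\log_2 N$ updates with a probability that does not vanish (Theorem 3).

The closest earlier results come from learning theory. For estimators that are never updated, the question is that of $\epsilon$-nets [Haussler and Welzl 1987]. The classical failure probability is $2\Pi(2n)2^{-\epsilon n/2}$, where $\Pi(m)$ is the largest possible value of $N$ on $m$ points [Blumer et al. 1989]. Longer ghost samples improve the exponent [Komlós et al. 1992, Leboeuf et al. 2021], and relative deviation inequalities cover the updated estimators [Portier 2026]. These results use worst-case counts, which the sample does not reveal. Observed quantities can be used through the luckiness framework [Shawe-Taylor et al. 1998] or the concentration of $\log_2 N$ [Boucheron et al. 2000], but both routes lose constant factors in the exponent. Binomial-type tails are known for sample compression schemes [Floyd and Warmuth 1995] and sampled convex programs [Campi and Garatti 2008], where a few observations determine the solution.

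We show that $\log_2 N$ plays the role of the number of these observations for an arbitrary family of estimators. Theorem 1 bounds every real moment of order at least one of $2^{n\max_i Z_i}/N$, where the $Z_i$ are the empirical means, by its value for a single Bernoulli estimator. Theorem 2 treats the estimators that are never updated. Theorem 3 shows that the resulting exponents are optimal for each value of $\log_2 N$. To our knowledge, neither exponent was previously known.

## 2. Definitions

Let $Y_1,\ldots,Y_n$ be i.i.d. random vectors $Y_j=(X_1^{(j)},\ldots,X_k^{(j)})\in[0,1]^k$. We view them as the rows of a matrix with one column per estimator. Let $Z_i=\frac1n\sum_{j}X_i^{(j)}$ and $\mu_i=\mathbb{E}Z_i$.

For $T\subseteq[n]=\{1,\ldots,n\}$, let $\mathcal S_T$ be the set of distinct restrictions of the columns to the rows in $T$. Let $N_T=|\mathcal S_T|$, so that $N_\emptyset=1$. We omit the subscript when $T=[n]$, and write the subscript $-j$ when $T=[n]\setminus\{j\}$. For example, the rows $(1,1,0,0,0)$ and $(0,0,1,0,0)$ give $\mathcal S=\{10,01,00\}$ and $N=3$. The number $N$ cannot increase if we delete rows, delete columns, or apply one function to all the entries of a row.

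An *update* is an entry that differs from a default value $a$, and $K_a$ is the number of updates in these $n$ rows. All columns without updates coincide, so
$$N\le K_a+1.$$
Thus $K_a+1$ can replace $N$ in Theorems 1 and 2. One can also compute $N$ from the list of updates with $O(K_a\log K_a)$ comparisons, by refining the partition of the columns one row at a time.

We write $|c|$ for the number of ones in a binary vector $c$, $\Delta$ for the Hamming distance, and $\mathrm{kl}(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}$. The condition $q\ge 2p/(1+p)$ says that the odds $q/(1-q)$ are at least twice the odds $p/(1-p)$.

## 3. Result

**Theorem 1.** *Let $p\in(0,1)$, and suppose that $\mu_i\le p$ for all $i$. Then, for every real $\gamma\ge1$,*
$$\mathbb{E}\left[\left(\frac{2^{\,n\max_i Z_i}}{N}\right)^{\gamma}\right]\le\left(1-p+p\,2^\gamma\right)^n. \tag{1}$$
*In particular, for $2p/(1+p)\le q\le1$,*
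$$\Pr\left(\bigcup_{i=1}^k\left\{Z_i\ge q+\frac{\log_2N}{n}\right\}\right)\le e^{-n\,\mathrm{kl}(q\|p)}. \tag{2}$$

*Proof.* The argument draws on three known ideas: selecting a hypothesis from a subsample [Floyd and Warmuth 1995], leave-one-out prediction on the set of observed patterns [Haussler et al. 1994], and integrating a partition function over its temperature [Catoni 2007].

We begin by reducing to binary entries. Let $U_1,\ldots,U_n$ be uniform on $(0,1)$, independent of each other and of the sample, and replace $X_i^{(j)}$ by $\mathbf 1\{U_j\le X_i^{(j)}\}$. The means are unchanged and $N$ does not increase. By Jensen's inequality, the conditional expectation of the new $2^{\gamma n\max_iZ_i}$, given the sample, is at least its old value. It therefore suffices to prove (1) for a binary matrix.

For $\theta\ge1$, define
$$\Phi_T(\theta)=\sum_{c\in\mathcal S_T}\theta^{|c|},\qquad F_m(\theta)=\mathbb{E}\left[\Phi_{[m]}(\theta)\,(1+\theta)^{-\log_2N_{[m]}}\right].$$
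When $\theta=2^\gamma-1$, the last factor equals $N_{[m]}^{-\gamma}$. Our first goal is to show that, for this value of $\theta$,
$$\mathbb{E}\left[(1+\theta)^{n\max_iZ_i}N^{-\gamma}\right]\le\sum_{m=0}^n\binom nm p^{\,n-m}F_m(\theta). \tag{3}$$

For $R\subseteq[n]$, let $I_R$ be the first column that equals one on every row in $R$, if such a column exists. It depends only on the rows in $R$. For $T\supseteq R$, let $A_{R,T}$ be the event that $I_R$ exists and equals zero on $T\setminus R$. Expanding over the subsets of the support of a column with the largest sum gives
$$(1+\theta)^{n\max_iZ_i}\le\sum_{R}\theta^{|R|}\mathbf 1\{I_R\text{ exists}\}=\sum_{T}\sum_{R\subseteq T}\theta^{|R|}\,\mathbf 1_{A_{R,T}}\prod_{j\notin T}X_{I_R}^{(j)}.$$
The equality holds because, when $I_R$ exists, exactly one $T$ contributes: the union of $R$ and the zero set of column $I_R$.

Multiply by $N^{-\gamma}\le N_T^{-\gamma}$ and condition each term on the rows in $T$. These rows determine $A_{R,T}$, $I_R$ and $N_T$. On $A_{R,T}$, the product has conditional expectation $\mu_{I_R}^{n-|T|}\le p^{n-|T|}$, and the indicator vector of $R$ belongs to $\mathcal S_T$. Hence $\sum_{R\subseteq T}\theta^{|R|}\mathbf 1_{A_{R,T}}\le\Phi_T(\theta)$, and summing over $T$ proves (3).

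To bound $F_n$, we study the effect of one row $j$. For $v\in\mathcal S_{-j}$ and $b\in\{0,1\}$, let $v^b$ be the vector obtained by inserting $b$ in position $j$. Call $v$ *forced* if $v^0\notin\mathcal S$, and let $f_j(v)$ be the indicator of this event. For $u\in\mathcal S_{-j}$ and $t\in(0,1]$, let $G_{u,t}$ be the probability distribution on $\mathcal S_{-j}$ with $G_{u,t}(v)$ proportional to $t^{\Delta(u,v)}$. Let $\nu$ be the probability measure on $(0,1]$ with density $1/((1+t)\ln2)$, and define
$$g_j(u)=\int\sum_{v\in\mathcal S_{-j}}G_{u,t}(v)\,f_j(v)\,d\nu(t).$$

The rows other than $j$ determine $\mathcal S_{-j}$ and all the $G_{u,t}$. Given these rows, fix for each $v$ a column whose restriction is $v$. If $v$ is forced, this column equals one in row $j$. Therefore, for every $u\in\mathcal S_{-j}$,
$$\mathbb{E}\left[f_j(u)\mid (Y_l)_{l\ne j}\right]\le p,\qquad \mathbb{E}\left[g_j(u)\mid (Y_l)_{l\ne j}\right]\le p. \tag{4}$$

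Next, we divide $\log_2N$ among the rows. This part of the proof is deterministic. Given $j$, $u$ and $t$, write
$$\beta_b=G_{u,t}\left(\{v: v^b\in\mathcal S\}\right)\in[0,1].$$
Then $\int\beta_0\,d\nu=1-g_j(u)$, and $\beta_b>0$ whenever $u^b\in\mathcal S$. For $c=u^b\in\mathcal S$, define the share of row $j$ by
$$\ell_j(c)=\int\frac{(1+t)\,\beta_{1-b}}{\beta_b+t\beta_{1-b}}\,d\nu(t)\ \ge0.$$

Consider $H_c(t)=\sum_{c'\in\mathcal S}t^{\Delta(c,c')}$, which satisfies $H_c(0)=1$ and $H_c(1)=N$. The terms with $c'_j\ne c_j$ make up a fraction $t\beta_{1-b}/(\beta_b+t\beta_{1-b})$ of this sum. Adding these fractions over $j$ gives $tH_c'(t)/H_c(t)$. Dividing by $t\ln2$ and integrating over $(0,1]$, we obtain
$$\sum_{j=1}^n\ell_j(c)=\log_2N\qquad\text{for every }c\in\mathcal S. \tag{5}$$

We need two lower bounds on the shares. If $u^1\in\mathcal S$, then $\beta_1+t\beta_0\le1+t$ gives
$$\ell_j(u^1)\ge1-g_j(u). \tag{6}$$
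If both $u^0$ and $u^1$ belong to $\mathcal S$, then for $\theta\ge1$,
$$\theta\,\ell_j(u^1)+\ell_j(u^0)\ge\theta\,(1-g_j(u))+1. \tag{7}$$

To verify (7), fix $t$ and let $r=\beta_1/\beta_0$. The integrands of $\ell_j(u^1)$ and $\ell_j(u^0)$ are $h_1=(1+t)/(r+t)$ and $h_0=(1+t)/(r^{-1}+t)$. It suffices to show that $\theta h_1+h_0\ge\theta\beta_0+1$. If $r\ge1$, this holds because $h_0\ge1$ and $h_1\ge\beta_0$. If $r<1$, then $h_1\ge1$ and, with $s=r+r^{-1}\ge2$,
$$h_1+h_0-2=\frac{(1-t)(s-2)}{1+ts+t^2}\ge0.$$
In this case $\theta h_1+h_0=(\theta-1)h_1+(h_1+h_0)\ge\theta+1\ge\theta\beta_0+1$. This proves (7).

We now multiply (5) by $\theta^{|c|}$ and sum over $c\in\mathcal S$. For each $j$, we group the vectors $c$ by their restriction $u$ and discard the groups with $u^1\notin\mathcal S$. Applying (6) when $u$ is forced and (7) otherwise, we get
$$\Phi(\theta)\log_2N\ge\sum_{j=1}^n\ \sum_{u:\,u^1\in\mathcal S}\theta^{|u|}\left(1+\theta-f_j(u)-\theta g_j(u)\right).$$
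Since $\Phi'(\theta)=\sum_j\sum_{u:\,u^1\in\mathcal S}\theta^{|u|}$, it follows that
$$\Phi'(\theta)-\frac{\Phi(\theta)\log_2N}{1+\theta}\le\sum_{j=1}^n\sum_{u\in\mathcal S_{-j}}\theta^{|u|}\,\frac{f_j(u)+\theta g_j(u)}{1+\theta}.$$

Multiply both sides by $(1+\theta)^{-\log_2N}$ and take expectations. These are finite sums, so the left side becomes $F_n'(\theta)$. The terms on the right are nonnegative, so we may replace $N$ by $N_{-j}$ in the $j$-th term and then apply (4). This yields
$$F_n'(\theta)\le np\,F_{n-1}(\theta)\qquad\text{for all }n\ge1,\ \theta\ge1.$$
We have $F_0\equiv1$ and $F_n(1)=1$. Induction on $n$ therefore gives $F_n(\theta)\le(1+(\theta-1)p)^n$. The right side of (3) is then at most $(1+\theta p)^n$, which proves (1).

For $q<1$, Inequality (2) follows from Markov's inequality with $2^\gamma=\frac{q(1-p)}{p(1-q)}\ge2$. For $q=1$, let $\gamma\to\infty$. $\square$

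Replacing each entry $x$ by $1-x$ gives the corresponding bound for lower deviations. For estimators that receive no update, the restriction $\gamma\ge1$ can be removed.

**Theorem 2.** *Let $\epsilon\in(0,1)$, and let $E_\epsilon$ be the event that some estimator with $\Pr(X_i^{(1)}\ne a)\ge\epsilon$ is never updated. Then, for every real $\gamma\ge0$,*
$$\mathbb{E}\left[N^{-\gamma}\,\mathbf 1_{E_\epsilon}\right]\le\left(1-\epsilon+\epsilon\,2^{-\gamma}\right)^n. \tag{8}$$
*In particular, for $0\le d\le\epsilon n$,*
$$\Pr\left(E_\epsilon,\ N\le2^d\right)\le e^{-n\,\mathrm{kl}(d/n\,\|\,\epsilon)}. \tag{9}$$

*Proof.* Keep only the estimators whose update probability is at least $\epsilon$. If there are none, $E_\epsilon$ is empty. Otherwise, replace each entry $x$ by $\mathbf 1\{x=a\}$. These operations do not increase $N$. The new means are at most $p=1-\epsilon$, and $E_\epsilon$ is the event that the all-ones vector $1^n$ belongs to $\mathcal S$. For $z\ge1$, define
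$$V_n(z)=\mathbb{E}\left[z^{\,n-\log_2N}\,\mathbf 1\{1^n\in\mathcal S\}\right].$$
When $1^n\in\mathcal S$, every $\mathcal S_{-j}$ contains $1^{n-1}$, and (5) and (6) give $n-\log_2N\le\sum_jg_j(1^{n-1})$. Using $N\ge N_{-j}$ and (4),
$$V_n'(z)\le\sum_{j=1}^n\mathbb{E}\left[\mathbf 1\{1^{n-1}\in\mathcal S_{-j}\}\,g_j(1^{n-1})\,z^{\,n-1-\log_2N_{-j}}\right]\le np\,V_{n-1}(z).$$
Since $V_0\equiv1$ and $V_n(1)\le1$, induction gives $V_n(z)\le(1+(z-1)p)^n$. Setting $z=2^\gamma$ and dividing by $z^n$ proves (8). The probability in (9) is thus at most $2^{\gamma d}(1-\epsilon+\epsilon2^{-\gamma})^n$, and the infimum over $\gamma\ge0$ is the stated bound. $\square$

Both theorems give confidence bounds that require no prior information about the means.

**Corollary 1.** *For $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$.*

*(i) Let $d=\lceil\log_2N\rceil$ and $L_d=\ln\frac{(d+1)(d+2)}{\delta}$. Every estimator that is never updated satisfies*
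$$|\mu_i-a|\le\Pr\left(X_i^{(1)}\ne a\right)\le\frac{d+\sqrt{2dL_d}+2L_d}{n}.$$

*(ii) Let $q_i=\lfloor nZ_i-\log_2N\rfloor/n$. Every estimator with $q_i>0$ satisfies*
$$\mu_i>\frac{q_i}{2-q_i}\qquad\text{or}\qquad n\,\mathrm{kl}(q_i\|\mu_i)<\ln\frac n\delta.$$

*Proof.* In (i), the first inequality holds because the entries, including $a$, lie in $[0,1]$. Fix an integer $d\ge0$ and let $\epsilon_d$ be the last expression in (i). There is nothing to prove if $\epsilon_d\ge1$. Otherwise, the inequality $\mathrm{kl}(x\|\epsilon)\ge(\epsilon-x)^2/(2\epsilon)$ for $x\le\epsilon$ gives $n\,\mathrm{kl}(d/n\|\epsilon_d)\ge L_d$. By (9), $\Pr(E_{\epsilon_d},N\le2^d)\le\delta/((d+1)(d+2))$, and these bounds sum to $\delta$.

For (ii), fix $q\in\{1/n,\ldots,1\}$. Let $J_q$ be the deterministic set of estimators with $\mu_i>0$ that violate both inequalities when $q_i$ is replaced by $q$. If $J_q$ is nonempty, apply (2) to these estimators with $p=\max_{i\in J_q}\mu_i$. The probability that $q_i=q$ for some $i\in J_q$ is at most $\delta/n$. Summing over $q$ completes the proof, since an estimator with $\mu_i=0$ has $Z_i=0$ almost surely. $\square$

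It remains to show that the exponents and the threshold are optimal.

**Theorem 3.** *Let $p\in(0,1)$.*

*(i) For all integers $y,d\ge0$ with $y+d\le n$, there is a finite family of binary estimators, all with mean $p$, such that*
$$\Pr\left(n\max_iZ_i\ge y+d,\ N\le2^d\right)\ge\frac{e^{-n\,\mathrm{kl}(y/n\,\|\,p)}}{2(n+1)^2}.$$

*(ii) If $p<q<2p/(1+p)$, there are families of binary estimators with mean $p$ for which (2) fails by a factor exponential in $n$. Consequently, (1) is false for every $\gamma\in(0,1)$.*

*Proof.* For (i), let $w=(1-p)d/(n-y)$, with $w=0$ if $y=n$, and let $M$ be a large integer. Each row independently receives a label. The label is *common* with probability $p-wn/M$, it is each of $M$ *rare* labels with probability $w/M$, and it is *blank* otherwise. There is one estimator for each set $B$ of $n$ rare labels. Its entry is one exactly when the label is common or belongs to $B$, so its mean is $p$.

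Suppose that $y$ rows are common and $d$ rows are rare. Some $B$ contains all the rare labels drawn, so $n\max_iZ_i=y+d$. The columns differ only in the rare rows, so $N\le2^d$. As $M\to\infty$, the probability of these row counts tends to
$$\Pr\left(\mathrm{Bin}(n,p)=y\right)\cdot\Pr\left(\mathrm{Bin}\left(n-y,\tfrac{w}{1-p}\right)=d\right).$$
The standard estimate $\Pr(\mathrm{Bin}(m,x)=l)\ge e^{-m\,\mathrm{kl}(l/m\|x)}/(m+1)$ bounds this product below by $e^{-n\,\mathrm{kl}(y/n\|p)}/(n+1)^2$. A sufficiently large $M$ proves (i).

For (ii), the derivative of $\mathrm{kl}(\cdot\|p)$ at $q$ is less than $\ln2$. We can therefore choose $\eta\in(0,1-q)$ with
$$\mathrm{kl}(q+\eta\|p)-\eta\ln2<\mathrm{kl}(q\|p).$$
Take $k=2^{\lfloor\eta n\rfloor}$ independent Bernoulli$(p)$ estimators, so that $\log_2N\le\eta n$. Each has $Z_i\ge q+\eta$ with probability $\pi=e^{-n\,\mathrm{kl}(q+\eta\|p)+o(n)}$. The left side of (2) is at least $1-(1-\pi)^k\ge\frac12\min\{1,k\pi\}$, which exceeds the right side exponentially. If (1) held for some $\gamma\in(0,1)$, Markov's inequality would give (2) at odds ratio $2^\gamma<2$, a contradiction. $\square$

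Part (i) shows that the exponent in (2) cannot be improved for any prescribed integer bound $d$ on $\log_2N$. Taking $y=n-d$ and $p=1-\epsilon$, and exchanging zeros and ones, shows the same for (9). Taking $y=0$, $d\ge1$ and $p\to0$ gives an event whose probability stays bounded away from zero while $e^{-n\,\mathrm{kl}(d/n\|p)}\to0$. Thus no factor depending only on $N$ and $n$ can replace the subtraction of $\log_2N$.

These optimality statements concern bounds that depend on the observed $N$. Additional information, such as the value of $k$ or $K_a$, may allow smaller intervals. We have not determined the largest possible value of the left side of (1) for $0<\gamma<1$.

## References

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. (1989). Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965.

Boucheron, S., Lugosi, G., and Massart, P. (2000). A sharp concentration inequality with applications. *Random Structures & Algorithms*, 16(3):277–292.

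Campi, M. C. and Garatti, S. (2008). The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 19(3):1211–1230.

Catoni, O. (2007). *PAC-Bayesian supervised classification: The thermodynamics of statistical learning*. Institute of Mathematical Statistics. arXiv:0712.0248.

Floyd, S. and Warmuth, M. (1995). Sample compression, learnability, and the Vapnik-Chervonenkis dimension. *Machine Learning*, 21(3):269–304.

Haussler, D., Littlestone, N., and Warmuth, M. K. (1994). Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115(2):248–292.

Haussler, D. and Welzl, E. (1987). ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2:127–151.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30.

Komlós, J., Pach, J., and Woeginger, G. (1992). Almost tight bounds for ε-nets. *Discrete & Computational Geometry*, 7:163–173.

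Leboeuf, J.-S., LeBlanc, F., and Marchand, M. (2021). Improving generalization bounds for VC classes using the hypergeometric tail inversion. arXiv:2111.00062.

Portier, F. (2026). A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719.

Ribeiro, V. M. and Vignatti, A. L. A concentration inequality for multiple means based on a polynomial-time computable metric. Federal University of Paraná.

Shawe-Taylor, J., Bartlett, P. L., Williamson, R. C., and Anthony, M. (1998). Structural risk minimization over data-dependent hierarchies. *IEEE Transactions on Information Theory*, 44(5):1926–1940.
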